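# BROWNIAN REPRESENTATIONS FROM CROWDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supervised contrastive learning collapses $K$ classes to $K$ points. We ask what replaces this picture when each instance carries $R$ votes and the contrastive target is the overlap between vote histograms. We work with unconstrained unit-norm features and large batches. When disputes involve two classes at a time and cover all vote splits, we determine the optimal label means at low temperature $\tau$ up to constants. Their squared distances are of order $\tau$ times total variation, and their $n$th principal variance is of order $\tau/n^2$ up to $n$ of order $R$. They thus have the geometry of Brownian motion and span $\Theta(R)$ dimensions, even for two classes. When disagreement is rare, the spectral lower bound also holds at a fixed temperature and with multi-class disputes. Moreover, unanimously labeled instances then fail to collapse. For two-class disputes we find their limiting variance exactly. It can approach one half while the fraction of disputed instances tends to zero.

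## 1 INTRODUCTION

When several people annotate an image, their votes form a histogram. An image called *cat* by ten people out of ten differs from one called *cat* by six and *dog* by four. Softened disagreement-supervised contrastive learning (SDSL; Anonymous, 2027) uses this difference by attracting two instances in proportion to the overlap of their histograms. With one annotator, it is the SupCon loss of Khosla et al. (2020).

The optimum of SupCon sends all cats to one point and all dogs to another. One might expect SDSL to keep these two points and place the disputed images along a smooth arc between them. A binary vote is, after all, a single number. This raises our question: **how many dimensions does the optimal representation of a crowd use?**

Both parts of the expectation turn out to be wrong. Our contributions are the following.

- For two-class disputes at low temperature, we prove matching bounds on all distances between the optimal label means and on their spectrum. Their dimension grows linearly with the number of annotators (Theorem 1).
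- We show that rare disagreement breaks the collapse of the *unanimous* instances. For two-class disputes, their limiting variance has a closed form that does not depend on the number of classes, their proportions or the crowd size (Theorem 2).
- Combining the two analyses, we obtain linear growth of the dimension at a fixed temperature, with multi-class disputes allowed. In this regime no finite-dimensional encoder is optimal (Theorem 3).

## 2 RELATED WORK

**Collapse under hard labels.** Graf et al. (2021) show that balanced SupCon is minimized by a collapsed regular simplex. Nguyen et al. (2026) treat arbitrary class proportions and a general family of contrastive losses, proving collapse and rank at most $K-1$. We borrow their strategy of passing to a convex problem for the Gram matrix of class means. Chen et al. (2022) and Lee et al. (2025) prevent collapse with self-supervised terms that distinguish instances of one class. The SDSL target makes no distinction between instances with the same label.

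**Weighted contrastive learning.** The closest work is that of Vock et al. (2026), whose weighted InfoNCE family contains SDSL. They identify the optimum when the logarithms of the weights can be realized by distances. They also prove collapse for SupCon and for a version with a constant positive weight between classes. For a non-realizable continuous target, they show that the entropic lower bound is not attained. Li et al. (2026) bound the approximation error of two-encoder models through the spectrum of the log density ratio, taking polynomial decay as a hypothesis.

The SDSL target vanishes on orthogonal labels, so it is never realized. In the setting of Theorem 1 it is not even approached as $\tau\to0$ (Lemma 2). We therefore derive the geometry from the optimality conditions, without a formula for the optimum. The tools are adapted from regularity theory: difference quotients (Nirenberg, 1955), recovery of first differences from second differences (Marchaud, 1927), and logarithmic interpolation in the manner of Brezis & Gallouët (1980).

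## 3 METHODOLOGY

We first reduce the problem to the label means and then state the three theorems. All proofs are in the appendix.

### 3.1 PRELIMINARIES

Let $K,R\ge2$. A *label* is a probability vector in $\mathbb R^K$ whose entries are multiples of $1/R$. The unanimous labels are $e_1,\dots,e_K$. Each instance $x$ has a label $s_x$, whose law $\mu$ has support $\mathcal S$. The law of $x$ given its label is atomless. Integrals over labels are with respect to $\mu$. Put

$$\rho(s,t)=\tfrac12\|s-t\|_1,\qquad \alpha(s,t)=1-\rho(s,t)=\sum_k\min(s_k,t_k),$$

$$\bar\alpha(s)=\int\alpha(s,\cdot),\qquad p(s,t)=\alpha(s,t)/\bar\alpha(s).$$

An *encoder* is any measurable map $f$ to the unit sphere of some $\mathbb R^d$. Write $\beta=1/\tau$ and $g(x,x')=\beta\langle f(x),f(x')\rangle$. In an i.i.d. batch of size $B$, the SDSL loss of an anchor is the cross-entropy between its normalized overlaps and the softmax of its scores $g$. We assign loss zero to an anchor that overlaps nothing in its batch. As in Wang & Isola (2020), the risk minus $\log(B-1)$ tends to

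$$\mathcal R(f)=\mathbb E_x\log\mathbb E_{x'}e^{g(x,x')}-\mathbb E_{x,x'}\,p(s_x,s_{x'})\,g(x,x'). \tag{1}$$

For fixed $\mu$ and $\tau$, this convergence is uniform over encoders by Chebyshev's inequality. Indeed, the batch averages of $e^g$, $\alpha g$ and $\alpha$ have bounded terms, and an anchor has no overlap with exponentially small probability.

The *label means* are $u(s)=\mathbb E[f(x)\mid s_x=s]$. The variance of $f$ within label $s$ is $\operatorname{var}(s)=1-|u(s)|^2$. For any map $u$ from $\mathcal S$ to a Euclidean unit ball, let $L(u)$ be (1) with scores $\beta\langle u(s_x),u(s_{x'})\rangle$. This depends only on the Gram matrix of $u$, so a minimizer exists. We call it an *optimum*.

**Proposition 1.** *An encoder into $\mathbb R^d$ with label means $u$ satisfies*

$$\mathcal R(f)\ge L(u)+\frac{\beta^2e^{-2\beta}}{2d}\Big(\int\operatorname{var}\Big)^2.$$

*Conversely, for $d>|\mathcal S|$, every $u$ is, up to isometry, the label-mean map of an encoder with $\mathcal R(f)\le L(u)+\beta^2e^{2\beta}/(2(d-|\mathcal S|))$.*

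Thus $\inf\mathcal R=\min L$. Along any sequence of encoders with vanishing excess risk, the Gram matrices of the label means accumulate only at optima. The same is true for finite batches as $B\to\infty$.

We need a condition saying that the crowd uses its possible vote splits.

**Definition.** The law $\mu$ is *$\kappa$-regular*, for $0<\kappa\le1$, if there is a connected graph $\Gamma$ on the classes such that:

1. For each edge $kl$ of $\Gamma$, each of the $R+1$ labels on the segment $[e_k,e_l]$ has mass at least $\kappa/R$. We call these *edge labels*.
2. $\mu\{s:s_k=i/R\}\le1/(\kappa R)$ for every $k$ and $0<i<R$.

It is *pairwise* if all its labels are edge labels.

The masses of unanimous labels have no upper bound. Unless stated otherwise, $c,C>0$ depend only on $K$ and $\kappa$ and may change between occurrences. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $u(s)$ under $\mu$.

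### 3.2 BROWNIAN LABEL MEANS

**Theorem 1.** *Let $\mu$ be $\kappa$-regular and pairwise, and let $\tau\le cR^{-3/2}$. Every optimum satisfies*

$$c\tau\,\rho(s,t)\le|u(s)-u(t)|^2\le C\tau\,\rho(s,t)\qquad\text{for all }s,t\in\mathcal S, \tag{2}$$

$$\lambda_n\le\frac{C\tau}{n^2}\ \text{ for all }n,\qquad\quad \lambda_n\ge\frac{c\tau}{n^2}\ \text{ for }n\le cR. \tag{3}$$

*In particular, the affine span of the label means has dimension between $cR$ and $\binom K2R$.*

Brownian motion, viewed as a curve in $L^2$, has squared distances $|s-t|$ and principal variances of order $n^{-2}$. Theorem 1 gives both properties. The second does not follow from the first, since curves satisfying (2) exist in a fixed dimension (Assouad, 1983).

The cause is the corner of the $L_1$ distance at $s=t$. Optimality forces the symmetrized prediction to dominate the symmetrized target in the positive semidefinite order, up to small Lagrange multipliers. To dominate a corner, the embedding must be rough. A second estimate shows that its Gram matrix is no rougher than the target. These facts are compatible only if the fluctuations at different labels point in many different directions.

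### 3.3 RARE DISAGREEMENT

Suppose now that most instances are unanimous:

$$\mu=(1-\epsilon)\pi+\epsilon\nu,\qquad \gamma=\tau\log(1/\epsilon). \tag{4}$$

Here $0<\epsilon\le1/2$, the law $\pi$ lives on unanimous labels with $\pi(e_k)\ge\kappa$, and $\nu$ is $\kappa$-regular.

**Theorem 2.** *Under (4), the following hold for every optimum and every class $k$.*

*(a) If $\gamma\le1/K$, then $\operatorname{var}(e_k)\ge\gamma/2-C\tau$.*

*(b) If $\nu$ is pairwise and $\gamma<1/2$, then*

$$-\frac{C\tau}{1-2v_*}\le\operatorname{var}(e_k)-v_*\le\frac{C\tau}{v_*^2},\qquad v_*=\frac{3-\sqrt{9-16\gamma}}4 .$$

If $\epsilon,\tau\to0$ with $\gamma$ fixed, the variance in (b) converges to $v_*$. This limit takes every value in $(0,1/2)$, although the disputed fraction vanishes.

For intuition, a disputed image should be about as similar to a unanimous cat as two unanimous cats are to each other, and likewise for dogs. If the classes are collapsed, this ties them together. Spreading each class lowers its internal similarity and frees the class means to separate.

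### 3.4 COMBINING THE TWO EFFECTS

The multipliers mentioned above vanish at every label that fails to collapse. This lets us remove the link between $\tau$ and $R$, as well as the pairwise assumption.

**Theorem 3.** *Assume (4) with $\epsilon\le c$ and $\gamma\le1/K$. There is $c'=c'(K,\kappa,\epsilon,\tau)>0$ such that, for every $R$, every optimum satisfies*

$$\lambda_n\ge c'\tau/n^2\qquad\text{for }n\le c'R.$$

*If $\nu$ is pairwise, $c'$ does not depend on $\tau$. Moreover, no encoder attains $\inf\mathcal R$. For fixed $\mu$ and $\tau$, the best excess risk in dimension $d$ is $\Theta(1/d)$.*

## 4 EXAMPLES

**Independent annotators.** Let each instance have a latent vote distribution, from which $R$ votes are drawn independently. Suppose its law consists of atoms at the vertices and densities bounded above and below on the edges of $\Gamma$. Since

$$\int_0^1\binom Ri\theta^i(1-\theta)^{R-i}\,d\theta=\frac1{R+1},$$

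the labels are pairwise and $\kappa$-regular, with $\kappa$ independent of $R$. Theorem 1 then gives $\Theta(R)$ dimensions, although the latent distribution has only $K-1$ parameters. Adding bounded densities on larger faces of the simplex preserves regularity.

**Two annotators.** Take $K=R=2$, with $\pi$ and $\nu$ uniform. The only dispute is a tie, and Theorem 2 applies. At $\gamma=5/16$, for example, the variance among unanimous instances tends to $1/4$.

**Limitations.** The results concern global training optima with unrestricted encoders and large batches. They make no claim about small batches, optimization dynamics or test accuracy. The two-sided bounds require pairwise disputes, and the constants are not optimized. Reading $1-|u(s)|^2$ as a variance uses the unit-norm constraint of SDSL.

## 5 CONCLUSION

SDSL agrees with SupCon for one annotator, but its optimum for a crowd has a different structure. In the regimes above, the label means have Brownian fluctuations in a number of dimensions proportional to the crowd size, and rare disputes prevent unanimous instances from collapsing. Matching upper bounds for multi-class disputes and the geometry at small batch sizes remain open.

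## A APPENDIX

### A.1 REGULARITY OF OPTIMA

Let $\mu$ be $\kappa$-regular and let $u$ be an optimum. Write $\|\cdot\|_2$ for the $L^2(\mu)$ norm.

The sets $A_k=\{s:s_k\ge1/3\}$ satisfy $\mu(A_k\cap A_l)\ge\kappa/5$ for every edge $kl$, because at least $R/5$ integers lie in $[R/3,2R/3]$. Every label has an entry of at least $1/K$, so $c\le\bar\alpha\le1$. Consequently $\alpha\le p\le C\alpha$, and $p$ is $C$-Lipschitz for $\rho$ in each variable. Define

$$G(s,t)=\beta\langle u(s),u(t)\rangle,\qquad g_s=G(s,\cdot),\qquad D(s,t)=\beta|u(s)-u(t)|^2,$$

$$z(s)=\log\int e^{g_s},\qquad q(s,t)=e^{G(s,t)-z(s)},\qquad \Omega=\max G-\min G.$$

Let $P=p+p^\top$ and $Q=q+q^\top$. Note that $L(u)=-\iint p\log q$, that $e^{-\Omega}\le q\le e^\Omega$, and that $D\le2\Omega$.

The loss is convex on $\{G\succeq0:G(s,s)\le\beta\}$, and $\beta I/2$ is strictly feasible. The Karush–Kuhn–Tucker conditions give multipliers $\eta_s\ge0$, vanishing whenever $|u(s)|<1$, such that

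$$M:=Q-P+\operatorname{diag}\big(\eta_s/\mu(s)^2\big)\succeq0,\qquad \int(Q-P)(s,\cdot)\,u=-\frac{\eta_s}{\mu(s)}u(s). \tag{5}$$

Since $\eta_s\langle u(s),u(s)-u(t)\rangle\ge0$, it follows that

$$\int(Q-P)(s,\cdot)\,(g_s-g_t)\le0\qquad\text{for all }s,t. \tag{6}$$

With $z$ held fixed, the convex functional $U(g)=\log\int e^g+\int e^{g-z}$ has gradient

$$\Phi(g)=\frac{e^g}{\int e^g}+e^{g-z},\qquad\text{so that}\quad\Phi(g_s)=Q(s,\cdot).$$

If $g,g'$ take values in $[\min G,\max G]$, convexity of the first term of $U$ and strong convexity of the second give

$$\int(\Phi(g)-\Phi(g'))(g-g')\ge e^{-\Omega}\|g-g'\|_2^2. \tag{7}$$

**Lemma 1.** *Let $h=\rho(s,t)$ and $w=g_s-g_t$.*

*(a) $\|w\|_2\le Ce^\Omega h$ and $\max w-\min w\le\sqrt{2\Omega D(s,t)}$.*

*(b) With $\psi=\sqrt q$,*
$$\|\psi(s,\cdot)-\psi(t,\cdot)\|_2^2+\|\psi(\cdot,s)-\psi(\cdot,t)\|_2^2\le C\min(\Omega h,e^\Omega h^2).$$

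*(c) If $\beta\ge2\Omega$, then $\sum_s\eta_s\le3\Omega^2\tau^2$.*

*Proof.* Adding (6) to its version with $s$ and $t$ exchanged gives

$$J:=\int(\Phi(g_s)-\Phi(g_t))\,w\le\int(P(s,\cdot)-P(t,\cdot))\,w\le Ch\|w\|_2.$$

With (7), this proves the first part of (a). The second part is Cauchy–Schwarz applied to $w(y)-w(y')=\beta\langle u(s)-u(t),u(y)-u(y')\rangle$.

Since also $\|w\|_2\le\Omega$, we have $J\le C\min(\Omega h,e^\Omega h^2)$. Now $J$ is the sum of two integrals of the form $\int(a-b)\log(a/b)$, one for the two rows of $q$ and one for the two columns. For the rows, the constant $z(s)-z(t)$ drops out because both integrate to one. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ proves (b).

For (c), suppose that some $\eta_{s_0}>0$. Then $G(s_0,s_0)=\beta$, so $g_{s_0}=\beta-r$ with $0\le r\le\Omega$. By (5), $g_{s_0}$ lies in the kernel of the integral operator $M$. Since $\iint Q=\iint P=2$,

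$$\beta^2\sum\eta_s=\beta^2\langle1,M1\rangle=\langle r,Mr\rangle\le\Omega^2\Big(2+\sum\eta_s\Big).$$

Rearranging proves (c). □

**Lemma 2.** *If $\mu$ is pairwise, then $\Omega\le C$ for every $\tau>0$ and $R\ge2$.*

*Proof.* Let $\ell=\log\max q\ge0$. We prove

$$\ell\le C+3\log(1+\Omega)\qquad\text{and}\qquad\Omega\le C(1+\ell),$$

which together bound $\Omega$.

*First inequality.* Fix $s,t$ and an edge through each. Let $I_j(s)$ consist of the labels on the chosen edge within distance $2^{-j}$ of $s$. It has at least $2^{-j-1}R$ elements. The uniform average of any $|\chi|$ over it is therefore at most $(2^{j+1}/\kappa)^{1/2}\|\chi\|_2$.

Let $m_j$ be the uniform average of $\psi$ over $I_j(s)\times I_j(t)$. Each row of $\psi$ has norm one, so $m_0\le C$. For large $j$, $m_j=\psi(s,t)$. Changing one variable at a time and applying Lemma 1(b),

$$|m_{j+1}-m_j|\le C\min\big(\sqrt\Omega,\ e^{\Omega/2}2^{-j/2}\big).$$

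Use the first bound for $j\le2\Omega$ and the second for larger $j$. Summing gives $\psi(s,t)\le C(1+\Omega)^{3/2}$, as required.

*Second inequality.* Put $F=\ell-\log q\ge0$ and

$$W(s,t)=F(s,t)+F(t,s)=D(s,t)+F(s,s)+F(t,t),\qquad \omega(s)=\int\alpha(s,\cdot)W(s,\cdot).$$

The second expression for $W$ shows that $W(s,t)\le2W(s,y)+2W(y,t)$.

Given $s,t$, choose a simple path $k_0,\dots,k_j$ in $\Gamma$ with $s\in A_{k_0}$ and $t\in A_{k_j}$. Independently draw $y_0$ from $\mu$ conditioned on $A_{k_0}$, and $y_i$ from $\mu$ conditioned on $A_{k_{i-1}}\cap A_{k_i}$. Consecutive members of $s,y_0,\dots,y_j,t$ have overlap at least $1/3$. Applying the relaxed triangle inequality along this chain and taking expectations gives

$$W(s,t)\le C\Big(\omega(s)+\omega(t)+\int\omega\Big). \tag{8}$$

Since $L(u)\le L(0)=0$, we have $\int\omega\le2\iint pF\le2\ell$. Hence $\iint W\le C\ell$ by (8).

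Fix $s$. By (6) and convexity of $U$, the function $t\mapsto U(g_t)-\int P(s,\cdot)g_t$ is minimized at $t=s$. Up to a term independent of $t$, it equals

$$\int\big[q(y,t)+p(s,y)F(t,y)+p(y,s)F(y,t)\big]\,d\mu(y).$$

This is at least $\omega(s)$ at $t=s$, and its average over $t$ is at most $1+C\iint W$. Thus $\omega(s)\le C(1+\ell)$ for every $s$, and (8) gives $\max W\le C(1+\ell)$.

Finally, $G(s,t)=z(s)+\ell-F(s,t)$ and $|z(s)-z(t)|=|F(s,t)-F(t,s)|\le W(s,t)$. Therefore $\Omega\le2\max W$. □

A *run* is a set of $N$ consecutive labels on one edge, where $N\ge2$ is a power of two. Call an edge label *light* if $\eta_s\le\kappa^2R^{-3}$.

**Lemma 3.** *Let $I$ be a run with $N\ge\delta R$. Here constants may also depend on $\delta$ and on an upper bound for $\Omega$.*

*(a) $D\le C\sqrt\rho$ on $I\times I$.*

*(b) $D(s,t)\ge c\rho(s,t)$ for any two light labels.*

*(c) If all labels of $I$ are light, then $D\le C\rho$ on $I\times I$, and $\lambda_n\ge c\tau/n^2$ for $n\le cR$.*

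*Proof.* Put $\phi=\sqrt\beta\,u$. Lemma 1(a) gives

$$\|g_s-g_t\|_2\le C\rho(s,t),\qquad\|g_s-g_t\|_\infty\le C\big(\rho(s,t)+\sqrt{D(s,t)}\big). \tag{9}$$

*Step 1: proof of (a).* For $0\le j\le\log_2N$, split $I$ into $2^j$ equal consecutive blocks, of width $h_j=2^{-j}N/R$. Let $b_j$ be the largest distance between the uniform averages of $\phi$ over two adjacent blocks, with $b_0=0$.

At the finest level with $h_j\ge\rho(s,t)$, the labels $s\ne t$ lie in equal or adjacent blocks. A block average at level $i$ is within $b_i/2$ of its parent's average. Hence

$$\sqrt{D(s,t)}\le\sum_{j:\ h_j<2\rho(s,t)}b_j. \tag{10}$$

Let $\zeta$ be a first or second difference of consecutive block averages at level $j$. Expand one factor of $\langle\zeta,\zeta\rangle$ into block averages. Each block has $Rh_j$ labels of mass at least $\kappa/R$, so Cauchy–Schwarz gives

$$|\zeta|^2\le4(\kappa h_j)^{-1/2}\,\|\langle\zeta,\phi(\cdot)\rangle\|_2. \tag{11}$$

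For a first difference, the last norm is at most $Ch_j$ by (9). Thus $b_j\le Ch_j^{1/4}$, and (10) proves (a).

*Step 2: proof of (b).* Let $s\ne t$ be light, and write $h=\rho(s,t)$ and $D=D(s,t)$. By (5), $M(s,s)+M(t,t)-2M(s,t)\ge0$. The same combination of entries of $P$ equals $2h(1/\bar\alpha(s)+1/\bar\alpha(t))\ge4h$. The two multipliers contribute at most $2/R\le2h$. Therefore

$$h\le q(s,s)-q(t,s)-q(s,t)+q(t,t).$$

Let $\chi=\log q(s,\cdot)-\log q(t,\cdot)$. The right side equals

$$q(t,s)\big(e^{\chi(s)}-e^{\chi(t)}\big)+\big(q(t,s)-q(t,t)\big)\big(e^{\chi(t)}-1\big).$$

We have $\chi(s)-\chi(t)=D$. Both rows of $q$ integrate to one, so $\min\chi\le0\le\max\chi$, and Lemma 1(a) gives $|\chi|\le C\sqrt D$. By (9), $|q(t,s)-q(t,t)|\le C(h+\sqrt D)$. Altogether $h\le C(D+h\sqrt D)$. So either $D\ge ch$ or $D\ge c$, and (b) follows since $h\le1$.

*Step 3: second differences.* From now on, all labels of $I$ are light. Let $X$ be the maximum of $D(s,t)/\rho(s,t)$ over distinct $s,t\in I$. Take three labels $s_i=(1-\theta_i)e_k+\theta_ie_l$ in $I$, with $\theta_i=\theta_0+ih$ for $i=0,1,2$. Let $\Delta$ denote the second difference over these labels, and put $V=g_{s_0}-2g_{s_1}+g_{s_2}$. We claim that

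$$\|V\|_2\le Hh^{3/2},\qquad H=C(1+\sqrt X)\ge1. \tag{12}$$

We have $\alpha(s_i,y)=\min(1-\theta_i,y_k)+\min(\theta_i,y_l)$. Its second difference is at most $2h$ in absolute value. It vanishes unless $y_l$ or $1-y_k$ lies in $(\theta_0,\theta_2)$, which has probability at most $4h/\kappa$. Hence $\|\Delta\alpha\|_2\le Ch^{3/2}$ and $|\Delta\bar\alpha|\le Ch^2$. All first differences are $O(h)$, so the product rule gives $\|\Delta P\|_2\le Ch^{3/2}$.

Apply $\Delta$ to the equation in (5) and take the inner product with $\beta\Delta u$. Each of the three multiplier terms has absolute value at most

$$\frac{2\eta_{s_i}}{\mu(s_i)}|V(s_i)|\le\frac{2\eta_{s_i}}{\mu(s_i)^{3/2}}\|V\|_2\le2R^{-3/2}\|V\|_2\le2h^{3/2}\|V\|_2.$$

It follows that $\int(\Delta Q)V\le Ch^{3/2}\|V\|_2$.

With $\bar g=(g_{s_0}+g_{s_2})/2=g_{s_1}+V/2$, write

$$\Delta Q=2\big[\Phi(\bar g)-\Phi(g_{s_1})\big]+\big[\Phi(g_{s_0})+\Phi(g_{s_2})-2\Phi(\bar g)\big].$$

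By (7), the first term integrates against $V$ to at least $e^{-\Omega}\|V\|_2^2$. By Taylor's formula, the second is bounded pointwise by $C(w^2+\|w\|_2^2)$, where $w=g_{s_0}-g_{s_2}$. By (9), its norm is at most $C\|w\|_\infty\|w\|_2\le C(1+\sqrt X)h^{3/2}$. This proves (12).

*Step 4: bounding $X$.* By (11) and (12), second differences of block averages at level $j$ have norm at most $C\sqrt{Hh_j}$.

For $j\ge2$, any two adjacent blocks are among the four children of two adjacent parents. If $d_1,d_2,d_3$ are the successive differences of the children's averages, the parents' averages differ by $(d_1+2d_2+d_3)/2$. Therefore

$$b_j\le b_{j-1}/2+C\sqrt{Hh_j},\qquad\text{that is,}\qquad \frac{b_j}{\sqrt{h_j}}\le\frac1{\sqrt2}\frac{b_{j-1}}{\sqrt{h_{j-1}}}+C\sqrt H.$$

Since $b_1\le\sqrt{2\Omega}$ and $h_1\ge\delta/2$, we get $b_j\le C\sqrt{Hh_j}$ for all $j$. Now (10) gives $X\le CH\le C(1+\sqrt X)$. Hence $X\le C$ and $H\le C$, proving the first claim in (c).

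*Step 5: the spectrum.* List the values of $\phi$ on $I$ as $\phi_0,\dots,\phi_{N-1}$. Let $\lambda_n^I$ be their covariance eigenvalues under the uniform law, and let $T(n)=\sum_{i>n}\lambda_i^I$. This is the least mean squared distance to an affine subspace of dimension $n$. The run has a $(C/n)$-net of at most $n$ labels, so Step 4 gives $T(n)\le C/n$.

For the reverse bound, put $\nabla_r\phi_i=\phi_{i+r}-\phi_i$ and $\Delta_r=\nabla_r\nabla_r$. Iterating $\nabla_r=(\nabla_{2r}-\Delta_r)/2$ yields

$$\nabla_r=2^{-j}\nabla_{2^jr}-\sum_{i<j}2^{-i-1}\Delta_{2^ir}.$$

Suppose that $2^jr\le N/2$, and let $h=r/R$. Write $\|\cdot\|_*$ for the root mean square over indices $0\le i<N/2$. Steps 2 and 4 give

$$c\sqrt h\le C2^{-j/2}\sqrt h+\max_{i<j}\|\Delta_{2^ir}\phi\|_*.$$

Fix $j$ to be a sufficiently large constant. Then for some $r'\in[r,2^jr)$, the second-moment matrix $Z$ of the vectors $\zeta_i=\Delta_{r'}\phi_i$, $i<N/2$, satisfies $\operatorname{tr}Z\ge ch$.

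On the other hand, $\operatorname{tr}Z^2$ is the average of $\langle\zeta_i,\zeta_{i'}\rangle^2$. Each of these inner products combines three values of the function $V=\langle\zeta_i,\phi(\cdot)\rangle$. Averaging over $i'$ and using (12) gives $\operatorname{tr}Z^2\le Ch^3$.

Let $\Pi$ project onto the top $n$ covariance eigenvectors. Then $\operatorname{tr}(\Pi Z)\le\sqrt{n\operatorname{tr}Z^2}\le C\sqrt n\,h^{3/2}$. Second differences remove the mean, so the triangle inequality gives $\operatorname{tr}Z-\operatorname{tr}(\Pi Z)\le32\,T(n)$. Thus

$$32\,T(n)\ge h\big(c-C\sqrt{nh}\big).$$

Choose $r=\lfloor c_1R/n\rfloor$ with $c_1$ a small constant. This is admissible for $n\le c_1R$ and gives $T(n)\ge c/n$.

For every integer $b\ge1$ we now have $c/n\le T(n)\le bn\lambda_n^I+C/(bn)$. A large constant $b$ gives $\lambda_n^I\ge c/n^2$. Finally, $\mu$ dominates $\kappa\delta$ times the uniform law on $I$. The covariance matrices are ordered in the same way, so $\lambda_n\ge\kappa\delta\tau\lambda_n^I$. □

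### A.2 PROOFS

*Proof of Proposition 1.* Write the scores as $g=G(s_x,s_{x'})+\xi$, so that $\mathbb E[\xi\mid s_x,s_{x'}]=0$. Consider (1) along the segment from $G$ to $g$. Its first derivative at $G$ is $\mathbb E[(q-p)\xi]=0$. Its second derivative is an average of softmax variances of $\xi$. All scores lie in $[-\beta,\beta]$, so this derivative lies between $e^{-2\beta}\mathbb E_x\operatorname{Var}_{x'}\xi$ and $e^{2\beta}\mathbb E\xi^2$.

Let $\Sigma$ be the average within-label covariance of $f$. Conditioning on $s_{x'}$ gives

$$\mathbb E_x\operatorname{Var}_{x'}\xi\ge\beta^2\,\mathbb E[f^\top\Sigma f]\ge\beta^2\operatorname{tr}\Sigma^2\ge\beta^2(\operatorname{tr}\Sigma)^2/d.$$

This proves the lower bound.

For the upper bound, realize $u$ in $\mathbb R^{|\mathcal S|}$ and take $f(x)=\big(u(s_x),\sqrt{\operatorname{var}(s_x)}\,\zeta(x)\big)$. Here $\zeta(x)$ is uniform on the signed basis vectors of $\mathbb R^{d-|\mathcal S|}$ and independent of $s_x$, which is possible by atomlessness. Then $\mathbb E\xi^2\le\beta^2/(d-|\mathcal S|)$. □

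*Proof of Theorem 1.* Lemma 2 bounds $\Omega$. By Lemma 1(c), every label is light when $\tau\le cR^{-3/2}$. Lemma 3(b) then gives the lower bound in (2).

Each edge is the union of two overlapping runs of size greater than $R/2$. Lemma 3(c) gives the lower bound in (3), and also the upper bound in (2) within each edge.

If $s,t$ lie on distinct edges meeting at $e_k$, then $\rho(s,t)=\max\{\rho(s,e_k),\rho(t,e_k)\}$, and we use the triangle inequality through $u(e_k)$. If their edges are disjoint, then $\rho(s,t)=1$ and $D\le2\Omega$. This completes (2).

Finally, $\mathcal S$ has a $(C/n)$-net of at most $n$ labels. By (2), $\sum_{i>n}\lambda_i\le C\tau/n$ and $\lambda_1\le C\tau$. Monotonicity of the eigenvalues gives the upper bound in (3). The dimension is at most $|\mathcal S|-1\le\binom K2R$. □

*Proof of Theorem 2.* Here $\epsilon=e^{-\beta\gamma}$ and $\bar\alpha\ge\kappa/2$, so $\alpha\le p\le2\alpha/\kappa$ uniformly in $\epsilon$. Define

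$$\varphi(p,q)=p\log(p/q)-p+q\ge0,\qquad \mathcal E(u)=\iint\varphi(p,q)=L(u)+\iint p\log p.$$

We use three elementary facts:

(i) Rescaling a row of $q$ by $r>0$ adds $r-1-\log r\ge0$ to its integral of $\varphi$. So for any number $a$,
$$\mathcal E(u)\le\iint\varphi(p,\tilde q),\qquad\tilde q(s,t)=e^{\beta(\langle u(s),u(t)\rangle-a)}/\bar\alpha(s).$$

(ii) If $p\le q$, then $\varphi(p,q)\le q$.

(iii) If $1/3\le p\le2/\kappa$, then $q+|\log q|\le C(1+\varphi(p,q))$.

Write $u_k=u(e_k)$. Disputed, that is non-unanimous, labels have total mass at most $\epsilon$.

*Consequences of a small loss.* Suppose that $\mathcal E(u)\le Ce^{-\beta\theta}$ for some $\theta\in[\gamma,2\gamma]$. Fix $k$ and a neighbor $l$ in $\Gamma$. The set $A=A_k\cap A_l$ has mass at least $c\epsilon$. Let $m$ be the conditional mean of $u$ on $A$, and let $a=|u_k|^2$.

For $j\in\{k,l\}$, each of the sets $\{e_j\}^2$, $\{e_j\}\times A$ and $A\times\{e_j\}$ has mass at least $c\epsilon$. Since $\mathcal E\le C\epsilon$, fact (iii) shows that $\log q$ has average $O(1)$ on each of them. On $A\times A$, the average of $q$ is at most $Ce^{\beta(2\gamma-\theta)}$. By Jensen's inequality, the average of $\log q$ there is at most $\beta(2\gamma-\theta)+C$. Also, $p(e_k,e_l)=0$ implies $q(e_k,e_l)\le Ce^{-\beta\theta}$.

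Subtracting averages taken over the same rows cancels $z$. We find that $\langle u_k,m\rangle$, $\langle u_l,m\rangle$ and $|u_l|^2$ all equal $a+O(\tau)$, and that

$$\langle u_k,u_l\rangle\le a-\theta+C\tau,\qquad|m|^2\le a+2\gamma-\theta+C\tau.$$

Put $v=\operatorname{var}(e_k)=1-a$ and $y=|m|^2-a$. For $r\in[0,1]$, expand $|(u_k+u_l)/2-(1-r)m|^2\ge0$. Together with $|m|\le1$, this gives

$$\frac\theta2\le r^2(1-v)+(1-r)^2y+C\tau,\qquad y\le v,\qquad y\le2\gamma-\theta+C\tau. \tag{13}$$

It remains to construct competitors with small $\mathcal E$.

*Part (a).* Let $o_1,\dots,o_K$ be the unit vertices of a centered regular simplex, and let $o_0$ be a unit vector orthogonal to them. Set $a=1-\gamma$ and $u_k=a\,o_0+\sqrt{a\gamma}\,o_k$. Send every disputed label to $o_0$.

Then $|u_k|^2=\langle u_k,o_0\rangle=a$. Since $\gamma\le1/K$, for $k\ne l$ we have

$$\langle u_k,u_l\rangle=a-\frac{a\gamma K}{K-1}\le a-\gamma.$$

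In (i), $\tilde q\ge p$ everywhere, with equality on equal unanimous labels. Moreover, $\tilde q$ is at most $C\epsilon$ on distinct unanimous labels, at most $C$ on mixed pairs, and at most $C/\epsilon$ on disputed pairs. By (ii), $\mathcal E\le C\epsilon$.

Every optimum therefore satisfies (13) with $\theta=\gamma$. Taking $r=0$ proves (a).

*Part (b).* Let $\theta=2v_*(1-v_*)$. Since $3v_*-2v_*^2=2\gamma$ and $0<v_*<1/2$,

$$2\gamma-\theta=v_*,\qquad\gamma\le\theta\le2\gamma,\qquad\theta/2\le v_*\le\theta\le1-v_*.$$

Set $a=1-v_*$. With $o_0,\dots,o_K$ now orthonormal, define

$$u_k=\sqrt{a-\theta}\,o_0+\sqrt\theta\,o_k,\qquad m_{kl}=\frac{u_k+u_l}{2a}.$$

Direct calculation gives $|m_{kl}|=1$ and $\langle m_{kl},u_k\rangle=a$. It also gives $\langle m_{kl},u_j\rangle=a-v_*$ for $j\notin\{k,l\}$. All inner products among these vectors are at least $a-\theta$.

For a disputed label $s$ on the edge $kl$, let $r_j=\min\{\tau\log(1/s_j),\theta/2\}$ for $j=k,l$, and put

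$$u(s)=\Big(1-\frac{r_k+r_l}\theta\Big)m_{kl}+\frac{r_l}\theta u_k+\frac{r_k}\theta u_l.$$

This is a convex combination, so it lies in the unit ball. Its inner product with $u_j$ equals $a-r_j$ for $j=k,l$, and is at most $a-\theta/2$ otherwise. The integral in (i) splits into three parts.

- *Unanimous pairs.* Equal labels contribute zero, and distinct labels contribute at most $Ce^{-\beta\theta}$.
- *Mixed pairs.* Either $\tilde q=p$ or $p\le\tilde q\le Ce^{-\beta\theta/2}$. They contribute at most $C\epsilon e^{-\beta\theta/2}\le Ce^{-\beta\theta}$.
- *Disputed pairs.* Their inner products lie in $[a-\theta,1]$, so $\varphi\le C(e^{\beta v_*}+\beta\theta)\le Ce^{\beta v_*}$. They contribute at most $C\epsilon^2e^{\beta v_*}=Ce^{-\beta\theta}$.

Every optimum therefore satisfies (13) with this $\theta$. At $r=v_*$, the first inequality becomes

$$v_*^2(v-v_*)\le(1-v_*)^2(y-v_*)+C\tau.$$

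Using $y\le v_*+C\tau$ gives $v-v_*\le C\tau/v_*^2$. Using $y\le v$ gives $(1-2v_*)(v-v_*)\ge-C\tau$. □

*Proof of Theorem 3.* For $\epsilon\le c$, Theorem 2(a) gives $\operatorname{var}(e_k)\ge\tau$, that is, $G(e_k,e_k)\le\beta-1$.

The law $\mu$ is $\kappa\epsilon$-regular. We always have $\Omega\le2\beta$, and in the pairwise case Lemma 2 bounds $\Omega$ independently of $\tau$. Let constants now depend on $K$, $\kappa\epsilon$ and this bound.

Apply Lemma 3(a) to a longest run starting at $e_k$. Together with (9), it gives

$$|G(s,s)-G(e_k,e_k)|\le2\|g_s-g_{e_k}\|_\infty\le C\rho(s,e_k)^{1/4}.$$

Hence there is $\delta\in(0,1/4]$, independent of $R$, such that $G(s,s)<\beta$ for all labels on this edge within distance $2\delta$ of $e_k$. Their multipliers vanish. If $\delta R\ge1$, these labels contain a run of size at least $\delta R$, and Lemma 3(c) gives the spectral bound. If $\delta R<1$, the claim is empty once $c'\le\delta$.

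Finally, fix $\mu$ and $\tau$. Every optimum has positive within-label variance. The continuous function $L(u)-\min L+(\int\operatorname{var})^2$ is therefore positive on the compact set of feasible Gram matrices, and so it is bounded away from zero. By Proposition 1, every encoder into $\mathbb R^d$ has excess risk at least a positive constant times $1/d$. The second half of that proposition gives the matching upper bound. □
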